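# Dark Regions Make Likelihood-Based Deep Learning Suboptimal at Most Widths in One-Dimensional Speckle Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood over deep ReLU networks was recently shown to be nearly minimax for regression under speckle noise, provided that the signal stays above a fixed positive level. We show that the estimator becomes polynomially suboptimal without this condition. We consider $\beta$-smooth signals, $\beta\ge1$, on a one-dimensional grid of $n$ points, with additive noise of standard deviation at most $n^{-\beta/(2\beta+1)}$. The networks have sufficiently large constant depth and unconstrained weights.

Suppose that the signal may vanish. Then for any output truncation level between $n^{-O(1)}$ and $1/8$, and for all but a vanishing fraction of the widths in any window $(N_0,2N_0]$ with $N_0\ge\log n$, the likelihood estimator has worst-case squared error at least $n^{-2\beta(2\beta+1)/(4\beta^2+6\beta+1)}$. Least squares on the amplitudes, over the same networks, attains the minimax rate $n^{-2\beta/(2\beta+1)}$. Both rates hold up to logarithmic factors. The cause is that a textured dark region absorbs the capacity of the network, and the error then appears in the bright region. The proof is an exchange argument that applies to every global optimizer and requires no description of it.

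*Keywords: Speckle noise, Nonparametric regression, Deep neural networks, Maximum likelihood, Lower bounds*

## I. Introduction

### A. Motivation and problem formulation

Radar, ultrasound and optical coherence images are corrupted by speckle, a noise that multiplies the signal. These images often have a wide dynamic range: a radar shadow or a fluid-filled cyst is nearly black and may lie next to a strong reflector. We study how such dark regions affect neural network despeckling in the model

$$y_i=f(x_i)\xi_i+\tau_i,\qquad x_i=i/n,\qquad i=1,\dots,n. \tag{1}$$

Here $f\ge0$ is an unknown $\beta$-smooth signal, the variables $\xi_i\sim N(0,1)$ and $\tau_i\sim N(0,\sigma^2)$ are independent, and $\sigma$ is known.

The observations have mean zero, so regressing $y_i$ on $x_i$ is useless. Jana (2026) proposed to minimize instead the negative log-likelihood

$$\ell(g)=\frac1n\sum_{i=1}^n\Big\{\frac{y_i^2}{g(x_i)^2+\sigma^2}+\log\big(g(x_i)^2+\sigma^2\big)\Big\} \tag{2}$$

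over deep ReLU networks, and proved that the resulting estimator is minimax up to logarithmic factors. In model (1), that analysis balances a stochastic error $N^2/n$ against an approximation error $N^{-4\beta}$, where $N$ is the width. This gives the rate $n^{-2\beta/(2\beta+1)}$. The theorem assumes that both the signal and the network output exceed a positive constant.

This assumption may look like a convenience. When $\sigma=0$, dark pixels are the least noisy ones, so they ought to be the easiest to recover. We therefore ask three questions.

- Does the guarantee survive when the lower level tends to zero?
- If not, can it be restored by retuning the width or the output truncation?
- Is any loss due to the statistical problem, to the networks, or to the likelihood?

### B. Our contributions

All results concern model (1) with $\beta\ge1$ and $\sigma\le1/8$. The networks have sufficiently large constant depth, unconstrained weights and width at least $\log n$. Their outputs are truncated from below at a level $\eta\in[n^{-O(1)},1/8]$. "Most widths" means all but a fraction $O(1/\log n)$ of the integers in a window $(N_0,2N_0]$. Rates are stated up to logarithmic factors.

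1. **A lower bound for every likelihood optimizer.** Let $\sigma\le\eta$. For most widths, a dark region multiplies the approximation error $N^{-4\beta}$ by at least $\min\{\eta^{-4\beta/(2\beta+1)},N^{2\beta}\}$ (Theorem 2). For widths of the order prescribed by Jana and $\eta\le n^{-1/4}$, the error is at least $n^{-\beta/(2\beta+1)}$, the square root of the minimax rate. The signals that cause this stay above $2\eta$, so truncation introduces no bias.

2. **Retuning does not help.** Let $\sigma\le n^{-\beta/(2\beta+1)}$ and allow the signal to vanish. For every $\eta$ and most widths in every window, the worst-case error is at least $n^{-\zeta}$ (Corollary 1), where
$$\zeta=\frac{2\beta(2\beta+1)}{4\beta^2+6\beta+1}<\frac{2\beta}{2\beta+1}.$$

3. **The likelihood is responsible.** In the setting of item 2, least squares on the amplitudes $|y_i|$ over the same networks is minimax (Theorem 1).

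4. **The inflation factor is sharp.** Let $\beta\le2$ and $\sigma\le\eta$, and suppose that $\eta^{-2/(2\beta+1)}\le N_0/\log n$. Then the factor $\eta^{-4\beta/(2\beta+1)}$ is exact for the error on the bright part of the signal, averaged over widths (Theorem 3).

The table lists the exponents of $1/n$ in the setting of item 2.

| Smoothness | Minimax, and least squares | Likelihood, at most widths, is no better than | Likelihood attains |
|---|---|---|---|
| $\beta=1$ | $2/3$ | $6/11$ | $1/2$ |
| $\beta=2$ | $4/5$ | $20/29$ | $2/3$ |
| general | $2\beta/(2\beta+1)$ | $\zeta$ | $\beta/(\beta+1)$ |

### C. Related literature

Malekian et al. (2025) found the minimax rate in model (1) for signals bounded away from zero. Jana (2026) treated compositional classes and network estimators under the same restriction. Ray and Schmidt-Hieber (2016) studied pointwise rates near zero in a related Gaussian variance model. The lower bounds in these papers apply to all estimators, so they cannot separate the likelihood from its competitors.

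The idea that the Gaussian likelihood directs network capacity towards points of low variance is due to earlier empirical work. Seitzer et al. (2022) discuss it for heteroscedastic mean regression, and trace the poor fits they observe to gradient-based training. See also Stirn et al. (2023) and Wong-Toi et al. (2023). To our knowledge, this effect has not previously been shown to change the convergence rate of a global optimizer.

Known lower bounds for empirical risk minimization mostly show that a rich class overfits (Birgé and Massart, 1993; Kur and Rakhlin, 2021). The preprint arXiv:2612.36453 converts training gains of networks into risk lower bounds, and our Lemma 5 is an argument of that type. Overfitting alone gives only the term $N^2/n$, which is compatible with minimax optimality. The new ingredient here is the exchange argument of Proposition 1.

We use the approximation theorem of Fan and Gu (2024) and the pseudo-dimension bound of Bartlett et al. (2019). Lemma 4 adapts the two-layer fitting constructions of Yun et al. (2019) and Shen et al. (2019). Theorem 1 follows standard sieve arguments, as in Wong and Shen (1995).

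### D. Notations

We write $[n]=\{1,\dots,n\}$, $t_+=t\vee0$ and $g_i=g(x_i)$. We put $\|g\|_2^2=\sum_ig_i^2$ and $\|g\|_n^2=\|g\|_2^2/n$. A *run* is a set of consecutive design points, or of their indices, and its *hull* is the smallest interval containing those points.

Let $\mu(t)=\sqrt{t^2+\sigma^2}$, and let $p_t$ be the density of $N(0,\mu(t)^2)$. For $S\subset[n]$, put
$$\Lambda_S(g,f)=\sum_{i\in S}\log\frac{p_{g_i}(y_i)}{p_{f_i}(y_i)},\qquad \Lambda=\Lambda_{[n]}.$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\beta,C_0,L,c_0$ below, and on $M$ where $M$ is assumed constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. All statements are for sufficiently large $n$.

### E. Organization of our paper

Section II states the results and their limits. Section III outlines the main proof. The appendices contain the complete proofs.

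## II. Theoretical contributions

### A. Definitions of the signals, networks and estimators

**Definition 1 (Signals).** A function is $(\beta,C_0)$-smooth if its derivative of order $\lceil\beta\rceil-1$ is Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_0$. Let $\mathcal F_b$ be the set of such functions $f:\mathbb R\to[b,1]$.

**Definition 2 (Networks).** Let $\mathcal R_N$ be the set of functions $\mathbb R\to\mathbb R$ computed by fully connected ReLU networks with $L$ hidden layers of width $N$ and arbitrary real weights. Put $\mathrm{clip}(t)=(t\wedge M)\vee\eta$ and $\mathcal G_N=\{\mathrm{clip}\circ h:h\in\mathcal R_N\}$.

**Definition 3 (Estimators).** The *likelihood estimator* $\hat f_N$ is any estimator in $\mathcal G_N$ with $\ell(\hat f_N)\le\inf_{\mathcal G_N}\ell+1/n$. The *amplitude least squares estimator* $\tilde f_N$ is any estimator in $\mathcal G_N$ that minimizes $\sum_i\{\sqrt{\pi/2}\,|y_i|-\mu(g_i)\}^2$ to within $1$.

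We also use the error on the bright part of the signal,
$$\|g-f\|_{\rm br}^2=\frac1n\sum_{i:\,f_i\ge\kappa}(g_i-f_i)^2\le\|g-f\|_n^2 .$$
Here $\kappa>0$ is a constant that depends only on $\beta$ and $C_0$ and is fixed in Appendix A.

**Assumption 1.**

(a) The data follow (1) with $0\le\sigma\le1/8$. The constants $\beta\ge1$, $C_0>0$ and $c_0\ge1$ are fixed.

(b) The depth is a constant $L\ge L_0(\beta,C_0)$. The truncation levels satisfy $n^{-c_0}\le\eta\le1/8$ and $2\le M\le n^{c_0}$.

We write $\lambda=\eta\vee\sigma$.

**Remark 1 (Explaining the assumptions).** For $M=1/\eta$, the class $\mathcal G_N$ is the one in Definition 1 of Jana (2026) with weight bound $B=\infty$. Unconstrained weights are also used by Kohler and Langer (2021). Jana's theorem takes $B$ polynomial in $n$ and $\eta$ constant.

### B. Error upper bounds

**Theorem 1 (Upper bounds).** Let Assumption 1 hold with $M$ constant and $\sigma\le\eta$. For all $N\ge\log n$ and $f\in\mathcal F_0$,

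$$\mathbb E\|\tilde f_N-f\|_n^2\le C\Big\{\frac{N^2\log^2n}{n}+N^{-4\beta}+\|(\eta-f)_+\|_n^2\Big\},$$

$$\mathbb E\|\hat f_N-f\|_n^2\le C\Big\{\frac{N^2\log^2n}{n}+\eta^{-2}N^{-4\beta}+\|(\eta-f)_+\|_n^2\Big\}.$$

**Remark 2 (Discussing the upper bounds).** Take $N\asymp n^{1/(4\beta+2)}$. Least squares then has risk $\tilde O(n^{-2\beta/(2\beta+1)})$ on $\mathcal F_\eta$, uniformly in $\eta$. It has the same risk on $\mathcal F_0$ if $\sigma\le\eta=n^{-\beta/(2\beta+1)}$. This is the minimax rate, by the lower bounds of Malekian et al. (2025) and Jana (2026).

For constant $\eta$, the second inequality recovers Jana's rate up to logarithmic factors. Thus removing the weight bound is harmless when there are no dark regions. On $\mathcal F_0$, the choice $N\asymp n^{1/(2\beta+2)}$ and $\eta=N^{-\beta}\ge\sigma$ gives risk $\tilde O(n^{-\beta/(\beta+1)})$.

### C. Impossibility result for the likelihood estimator

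**Theorem 2 (Lower bound).** Let Assumption 1 hold. Let $N_0$ and $K$ be integers with
$$N_0\ge\log n,\qquad 1\le K\le\min\{N_0,\ \lambda^{-2/(2\beta+1)}\}.$$
For all but at most $CK$ of the widths $N\in(N_0,2N_0]$, there is a signal $f\in\mathcal F_{2\lambda}$ such that, with probability at least $1/2$,

$$\|\hat f_N-f\|_{\rm br}^2\ \ge\ \frac{c}{(\log n)^{4\beta+6}}\Big\{\Big(\frac{N^2}{n}\wedge1\Big)+\Big(\frac{K}{N^2}\Big)^{2\beta}\Big\}. \tag{3}$$

In words, the network overfits like a model with $N^2$ parameters, but approximates the bright region like a model with only $N^2/K$ parameters.

**Corollary 1 (Retuning does not restore the rate).** Let Assumption 1 hold and let $N_0\ge\log n$. For all but a fraction $O(1/\log n)$ of the widths $N\in(N_0,2N_0]$, each bound below holds with probability at least $1/2$ for some signal in the stated class.

(a) If $N_0\asymp(n/\log n)^{1/(4\beta+2)}$ and $\lambda\le n^{-1/4}$, then on $\mathcal F_{2\lambda}$,
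$$\|\hat f_N-f\|_n^2=\tilde\Omega\big(n^{-\beta/(2\beta+1)}\big).$$

(b) For every $N_0$, on $\mathcal F_{2\lambda}$,
$$\|\hat f_N-f\|_n^2=\tilde\Omega\Big(\min\big\{n^{-\frac{2\beta}{2\beta+1}}\lambda^{-\frac{4\beta}{(2\beta+1)^2}},\ n^{-\frac{\beta}{\beta+1}}\big\}\Big).$$

(c) If $\sigma\le n^{-\beta/(2\beta+1)}$, then for every $N_0$ and $\eta$, on $\mathcal F_0$,
$$\|\hat f_N-f\|_n^2=\tilde\Omega(n^{-\zeta}).$$

By (b), any polynomial decay of $\lambda$ costs a power of $n$. Since the design may be placed on a line, the example also embeds in every dimension.

### D. Sharpness of the lower bound

**Theorem 3 (Exact order of the error on bright regions).** Let Assumption 1 hold with $1\le\beta\le2$, $M$ constant and $\sigma\le\eta$. If $\eta^{-2/(2\beta+1)}\log n\le N_0\le\sqrt n$, then

$$\sup_{f\in\mathcal F_{2\eta}}\frac1{N_0}\sum_{N_0<N\le2N_0}\mathbb E\|\hat f_N-f\|_{\rm br}^2=\tilde\Theta\Big(\frac{N_0^2}{n}+\eta^{-\frac{4\beta}{2\beta+1}}N_0^{-4\beta}\Big).$$

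**Remark 3 (What is not proved).** Our lower bound does not cover polynomially bounded weights, because the exchange step can enlarge the weights. It does not exclude a few exceptional widths, and it does not treat designs that fill a multidimensional cube. For the full error on $\mathcal F_0$, the best exponent that the likelihood estimator attains at most widths lies between $\beta/(\beta+1)$ and $\zeta$. These numbers differ by a factor of at most $12/11$, and we do not close this gap.

## III. Proof overview of Theorem 2 via an exchange argument

The term $N^2/n$ comes from overfitting a constant signal. For the other term, we use a random signal with a dark third and a bright third. The dark third carries $k\asymp N^2\log^2n$ bumps with random signs, which is more than the network can fit. Fitting one of them earns log-likelihood of order $G$. The bright third carries $m=k/K$ bumps, which are much larger in absolute size but earn less.

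The difficulty is to rule out spare capacity. A network might have parameters that are useless for the dark bumps and yet suffice for the bright ones. Counting parameters cannot exclude this, because $m\ll N^2$.

Let $V(N)$ be the expected maximal log-likelihood ratio that width $N$ achieves outside the bright third. The proof has three steps.

- *The dark region has priority.* The bright bumps earn little, so $\hat f_N$ must achieve nearly $V(N-8)$ outside the bright third.
- *Bright capacity can be transplanted.* Suppose that $\hat f_N$ also recovers the bright bumps. We cut out that part of the function, shrink it, and paste it over $m$ dark bumps. This costs eight units per layer and no extra depth. It yields $V(N+8)\ge V(N-8)+cmG$.
- *This cannot happen often.* The function $V$ is nondecreasing and grows by $O(kG)$ over the whole window. Hence only $O(k/m)=O(K)$ widths recover the bright bumps.

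## Appendix A. Auxiliary results

### A. Elementary facts

Let $D(\theta)=\theta-1-\log\theta$. The Kullback–Leibler divergence of $N(0,s^2)$ from $N(0,t^2)$ is $\frac12D(s^2/t^2)$, and

$$D(\theta)\ge\frac{(\theta-1)^2}{2(1\vee\theta)},\qquad \frac12D(s^2/t^2)\le\frac32\,\frac{(s-t)^2}{(s\wedge t)^2}. \tag{4}$$

The first bound follows from $D(\theta)=\int_1^\theta(1-1/z)\,dz$, and the second from $-\log z\le1/z-1$ at $z=s/t$. Also $\mu(t)\ge\lambda$ for $t\ge\eta$, and

$$|s-t|/3\le|\mu(s)-\mu(t)|\le|s-t|\qquad(s,t\ge0,\ s+t\ge\sigma). \tag{5}$$

By Jensen's inequality, for a finite set $\mathcal V$ and $t>0$,

$$\mathbb Ee^{tX_v}\le1\ \text{ for all }v\in\mathcal V\quad\Longrightarrow\quad\mathbb E\max_{v\in\mathcal V}X_v\le t^{-1}\log|\mathcal V|. \tag{6}$$

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Choose $\kappa\le1/8$ so that $2\kappa\chi$ is $(\beta,C_0/3)$-smooth.

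### B. Approximation and entropy

**Lemma 1** (Fan and Gu, 2024; restated as Lemma 1 of Jana, 2026). Given $s\ge1$ and $C'>0$, there is a depth at which every $(s,C')$-smooth function $\mathbb R\to[0,1]$ is approximated uniformly on $[0,1]$ to within $O(N^{-2s})$ by a network of width $N$, for all large $N$.

We choose $L_0\ge3$ so that this applies to $\mathcal F_0$ with $s=\beta$ and to $\chi$ with $s=2\beta$. Additional layers can copy the output.

**Lemma 2 (Rounding).** There is a set $\mathcal V_N\subset[\eta,2M]^n$ with
$$\log|\mathcal V_N|\le H_N:=C(N^2\wedge n)\log^2n$$
such that each $g\in\mathcal G_N$ has a rounding $\bar g\in\mathcal V_N$ with $g_i\le\bar g_i\le(1+1/n)g_i$. Moreover, the following hold for every $S\subset[n]$.

(a) $\sum_{i\in S}\log p_{g_i}(y_i)\le\sum_{i\in S}\log p_{\bar g_i}(y_i)+1$.

(b) If $f\in\mathcal F_\eta$, then $\mathbb E\sup_{g\in\mathcal G_N}\Lambda_S(g,f)\le H_N+1$.

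(c) Let $M$ be constant, $\sigma\le\eta$, $f\in\mathcal F_0$ and $f^+=f\vee\eta$. Every estimator $g\in\mathcal G_N$ satisfies
$$c\,\mathbb E\sum_{i\in S}(g_i-f_i^+)^2\le3H_N-\mathbb E\Lambda_S(g,f^+).$$

*Proof.* Round upwards to the grid $\eta(1+1/n)^j$, of which $O(n\log n)$ levels are needed. The rounding is determined by the indicators $1\{h(x_i)>\gamma\}$, where $\gamma$ runs over these levels. A ReLU network with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019). Sauer's lemma therefore gives $\log|\mathcal V_N|\le CN^2\log(2N)\log n$. Trivially, also $\log|\mathcal V_N|\le Cn\log n$.

Part (a) follows from $\mu(g_i)\le\mu(\bar g_i)\le(1+1/n)\mu(g_i)$. Part (b) follows from (a) and (6) with $t=1$.

For (c), fix $v\in\mathcal V_N$. We claim that
$$\mathbb E\sqrt{p_{v_i}(y_i)/p_{f_i^+}(y_i)}\le\Big(\frac{2\mu(v_i)\mu(f_i^+)}{\mu(v_i)^2+\mu(f_i^+)^2}\Big)^{1/2}\le e^{-c(v_i-f_i^+)^2}.$$
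The first step is an equality if $f_i\ge\eta$. If $f_i<\eta$, it holds because $p_{v_i}/p_\eta$ is nondecreasing in $|y|$. The second step uses (5). Now apply (6) to $\frac12\Lambda_S(v,f^+)+c\sum_{i\in S}(v_i-f_i^+)^2$, and use (a) and $\|\bar g-g\|_2\le M/\sqrt n$. ∎

### C. Two operations on networks

For $h\in\mathcal R_N$, let $z_l(x)$ be the vector of pre-activations in layer $l$. Thus $z_{l+1}=W_{l+1}(z_l)_++b_{l+1}$ and $z_{L+1}=h$. The map $z_2$ is continuous and piecewise linear, with at most $N$ knots shared by all coordinates. Conversely, a continuous piecewise linear map on $[x_1,x_n]$ with $q$ interior knots is an affine function of $q+1$ first-layer units.

**Lemma 3 (Splicing).** Let $h\in\mathcal R_N$. Partition the design into $J$ runs with hulls $I_1,\dots,I_J$. Let $\alpha_j\ge0$, let $\gamma_j\in\mathbb R$, and let $T_j$ be increasing affine maps. Suppose that the intervals $T_j(I_j)$ with $\alpha_j>0$ are disjoint. Then some $h'\in\mathcal R_{N+2J}$ equals $\alpha_j\,h\circ T_j+\gamma_j$ on $I_j$ for every $j$.

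*Proof.* Let $\gamma_*=\min_j\gamma_j$. On $I_j$ define
$$z_2'=\alpha_j\,z_2\circ T_j,\qquad A=\alpha_j,\qquad\Gamma=\gamma_j-\gamma_*,$$
and interpolate linearly between the hulls. By disjointness, each knot of $z_2$ is used at most once. Hence $(z_2',A,\Gamma)$ has at most $N+2(J-1)$ knots, and it can serve as the pre-activation of the second layer.

Copy the nonnegative units $A$ and $\Gamma$ through the remaining hidden layers, and put $z'_{l+1}=W_{l+1}(z_l')_++b_{l+1}A$. By positive homogeneity, $z_l'=\alpha_j\,z_l\circ T_j$ on $I_j$ for all $l\ge2$. Take $h'=z'_{L+1}+\Gamma+\gamma_*$. ∎

**Lemma 4 (Overwriting).** Let $h\in\mathcal R_N$ with $N\ge2$, and let $S$ be a run. Let $\phi\ge0$ be continuous and piecewise linear on the hull of $S$, with at most $j\lfloor N/2\rfloor$ pieces. Then some $h'\in\mathcal R_{N+2j+3}$ equals $\phi$ on $S$ and equals $h$ at the other design points.

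In particular, for large $N$, the class $\mathcal R_N$ reproduces every nonnegative vector that consists of at most $cN^2$ constant runs.

*Proof.* Split $S$ into at most $j$ runs, on each of whose hulls $\phi$ has at most $\lfloor N/2\rfloor$ pieces. On each such hull,
$$\phi=\sum_{t\le\lfloor N/2\rfloor}\{(a_t)_+-(a_t')_+\}$$
for some affine functions $a_t,a_t'$. One pair gives the first piece, and each knot needs one more pair.

On these hulls let $z_2'=(a_1,a_1',a_2,a_2',\dots)$, padded with a zero if $N$ is odd, and let $A=1$. On the hulls of the at most two runs outside $S$, let $z_2'=z_2$ and $A=0$. After linear interpolation, $(z_2',A)$ has at most $N+2(j+1)$ knots.

Add to the third layer the unit
$$\Phi=\Big(\sum_t\{(z'_{2,2t-1})_+-(z'_{2,2t})_+\}-Q(1-A)\Big)_+ ,$$
and copy $A$ and $\Phi$ forward. The old units of layers $3,\dots,L$ keep their weights, but $QA$ is subtracted from their pre-activations. For large $Q$, these units vanish on $S$, while $\Phi$ equals $\phi$ on $S$ and $0$ at the other design points. Take $h'=W_{L+1}(z_L')_++b_{L+1}(1-A)+\Phi$.

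For the last claim, apply this to $0\in\mathcal R_{\lfloor N/2\rfloor}$, with $j=\lfloor N/8\rfloor$ and $S$ the whole design. A vector with $q$ constant runs is interpolated by $2q-1$ linear pieces. ∎

## Appendix B. Proof of Theorem 1

By Lemma 1 and a shift, there is $h\in\mathcal R_N$ with $f-CN^{-2\beta}\le h\le f$ on $[0,1]$. Put $g=\mathrm{clip}\circ h$. Then $|g-f^+|\le CN^{-2\beta}$, and $g=f^+$ wherever $f\le\eta$. By (4),

$$-\mathbb E\Lambda(g,f^+)\le Cn\eta^{-2}N^{-4\beta}. \tag{7}$$

Since $\Lambda(\hat f_N,f^+)\ge\Lambda(g,f^+)-1$, the bound for $\hat f_N$ follows from Lemma 2(c).

For least squares, write $\sqrt{\pi/2}\,|y_i|=\mu(f_i)+\varepsilon_i$. The $\varepsilon_i$ are independent, centered and uniformly sub-Gaussian. With $d(v)=\mu(v)-\mu(f)$, the definition of $\tilde f_N$ gives
$$\mathbb E\|d(\tilde f_N)\|_2^2\le\|d(g)\|_2^2+2\,\mathbb E\langle\varepsilon,d(\tilde f_N)\rangle+1.$$
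By (6) with a small constant $t$,
$$\mathbb E\max_{v\in\mathcal V_N}\big\{2\langle\varepsilon,d(v)\rangle-\tfrac14\|d(v)\|_2^2\big\}\le CH_N.$$
Rounding moves $d(\tilde f_N)$ by at most $M/\sqrt n$ in Euclidean norm. Hence $\mathbb E\|d(\tilde f_N)\|_2^2\le2\|d(g)\|_2^2+CH_N$. The claim follows from (5), because $\tilde f_N\ge\eta\ge\sigma$. ∎

## Appendix C. Proof of Theorem 2 and Corollary 1

### A. The overfitting term

**Lemma 5.** Let $f\equiv1$ and $N\ge\log n$. With probability $1-o(1)$,
$$\|\hat f_N-f\|_n^2\ge c\,(N^2/n\wedge1)/\log^4n.$$

*Proof.* We may write $y_i=\mu(1)\xi_i$. By Lemma 4, for $q=n\wedge\lfloor cN^2\rfloor$, the class $\mathcal G_N$ reproduces every vector in $\{1/2,1\}^q\times\{1\}^{n-q}$. If $|\xi_i|\le1/4$, then $\log\{p_{1/2}(y_i)/p_1(y_i)\}\ge1/2$. Therefore, with probability $1-o(1)$, the rounding $\hat v$ of $\hat f_N$ satisfies $\Lambda(\hat v,1)\ge cq$.

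For $v\in\mathcal V_N$, put $\theta_i=\mu(1)^2/\mu(v_i)^2$ and $w_i=(1-\theta_i)1\{v_i\ge1/2\}$. Then $|w_i|\le C|v_i-1|$, and
$$2\Lambda(v,1)=\sum_i\{\xi_i^2(1-\theta_i)+\log\theta_i\}.$$
A term with $v_i\ge1/2$ is at most $(\xi_i^2-1)w_i$. A term with $v_i<1/2$ is at most $\log\theta_i\le C(v_i-1)^2\log n$.

With probability $1-o(1)$, all $\xi_i^2$ are at most $8\log n$. Truncating at this level changes their means by at most $1/n$. Hoeffding's inequality and a union bound then give, with probability $1-o(1)$,
$$\sum_i(\xi_i^2-1)w_i\le C\sqrt{H_N}\,\|w\|_2\log n\qquad\text{for all }v\in\mathcal V_N.$$

Thus $\Delta=\|\hat v-1\|_2$ satisfies $cq\le C(\sqrt{H_N}\,\Delta+\Delta^2)\log n$. Since $H_N\le Cq\log^2n$, we get $\Delta^2\ge cq/\log^4n\ge c/\log^2n$. Finally, $\|\hat f_N-1\|_2\ge\Delta-(\Delta+\sqrt n)/n\ge\Delta/2$. ∎

### B. A random signal with a dark region

Fix a nonzero $C^\infty$ function $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$. Choose $c_1>0$ such that $\sum_{t=1}^r\psi(t/r)^2\ge6c_1r$ for all large $r$, and put $\rho_0=\min\{1/4,c_1/16\}$.

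Let $H=CN_0^2\log^2n$ be at least $N_0^2$ and at least $H_N$ for all $N\le7N_0$. For a large constant $C_1$ and a small constant $c_*$, define

$$m=\lceil C_1H/K\rceil,\qquad k=mK,\qquad r=\lfloor n/(3k)\rfloor,\qquad u=3\lambda,$$
$$\rho=\min\{\rho_0,\ c_*k^{-\beta}/u\},\qquad a=m^{-\beta}/\log n,\qquad G=r\rho^2 .$$

Then $C_1H\le k\le2C_1H$ and $m\ge K$. Moreover,

$$\rho^2/K\ge c\,m^{-2\beta},\qquad\text{and hence}\qquad a^2\le\rho^2/(K\log n). \tag{8}$$

If $\rho=\rho_0$, this follows from $m\ge K$. Otherwise it follows from $\lambda^{-2}\ge K^{2\beta+1}$.

In this subsection and the next two, we assume that

$$G\ge C_1K. \tag{9}$$

In particular, $r\ge C_1$ and $n/6\le kr\le n/3$. Let $f_0=u+2\kappa\chi$. With independent uniform signs $\omega_j,\omega_j'$, put

$$f(x)=f_0(x)+u\rho\sum_{j=1}^k\omega_j\,\psi\Big(\frac{nx}{r}-j+1\Big)+a\sum_{j=1}^m\omega_j'\,\psi\Big(\frac{nx-n+kr}{Kr}-j+1\Big). \tag{10}$$

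The two sums consist of disjoint bumps of widths at least $1/(6k)$ and $1/(6m)$, respectively. For small $c_*$ and large $n$, each sum is therefore $(\beta,C_0/3)$-smooth, and $f\in\mathcal F_{2\lambda}$.

Define the index sets
$$\mathcal D=[kr],\qquad\mathcal B=\{n-kr+1,\dots,n\},\qquad\mathcal A=[n]\setminus\mathcal B.$$
The dark set $\mathcal D$ consists of $k$ cells of $r$ points. The bright set $\mathcal B$ consists of $m$ cells of $Kr$ points, and $u+\kappa\le f\le1$ on it. From now on, probabilities and expectations include the signs.

For $i\in\mathcal A$, let $s_i^2=\mathbb Ey_i^2$, and let $q_i$ be the density of $N(0,s_i^2)$. Given the signs, $y_i\sim N(0,s_i^2(1+\epsilon_i))$, where $\epsilon_i=0$ outside $\mathcal D$. At the $t$-th point of the $j$-th dark cell,

$$s_i^2=u^2\{1+\rho^2\psi(t/r)^2\}+\sigma^2\in[u^2,2u^2],\qquad\epsilon_i=\omega_je_i,\qquad\rho\psi(t/r)\le e_i\le2\rho, \tag{11}$$

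where $e_i=2u^2\rho\psi(t/r)/s_i^2$. For $S\subset\mathcal A$, define
$$Z_S(g)=\sum_{i\in S}\log\frac{p_{g_i}(y_i)}{q_i(y_i)},\qquad V(N)=\mathbb E\sup_{g\in\mathcal G_N}Z_{\mathcal A}(g).$$
The function $V$ is nondecreasing.

### C. The range of $V$

**Lemma 6.** (a) For $S\subset\mathcal A$ and $N\le7N_0$, we have $\mathbb E\sup_{g\in\mathcal G_N}Z_S(g)\le81GH+1$.

(b) $V(N_0-7)\ge-CkG$.

*Proof.* (a) Fix $v\in\mathcal V_N$. Put $\theta_i=s_i^2/\mu(v_i)^2$ and $t=1/(81G)\le1/81$. Given the signs, the $i$-th term of $Z_S(v)$ has log-moment generating function
$$\varphi_i=\tfrac12\big\{t\log\theta_i-\log\big(1+t(1+\epsilon_i)(\theta_i-1)\big)\big\}$$
at $t$. Let $w_i=(\theta_i-1)1\{\theta_i\le9\}$. We claim that

$$\varphi_i\le-\tfrac t2\epsilon_iw_i-\tfrac t{72}w_i^2. \tag{12}$$

If $\theta_i>9$, then $1+\epsilon_i\ge1/2$ and concavity give
$$\log\big(1+t(1+\epsilon_i)(\theta_i-1)\big)\ge4t\log\big(1+(\theta_i-1)/8\big)\ge t\log\theta_i,$$
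so $\varphi_i\le0$. If $\theta_i\le9$, then $\log\theta_i\le w_i-w_i^2/18$ by (4). Using $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, we obtain
$$\varphi_i\le\tfrac t2\big\{-\epsilon_iw_i-w_i^2\big(\tfrac1{18}-\tfrac{9t}4\big)\big\},$$
which implies (12).

In each dark cell, $\sum e_i^2\le4G$. Summing over the points of $S$ in the $j$-th cell,
$$\mathbb E\exp\Big(-\tfrac t2\omega_j\sum e_iw_i\Big)\le\exp\Big(\tfrac{t^2G}2\sum w_i^2\Big)\le\exp\Big(\tfrac t{72}\sum w_i^2\Big).$$
Hence $\mathbb Ee^{tZ_S(v)}\le1$. Now apply (6) and Lemma 2(a).

(b) For a fixed $g$, we have $-\mathbb EZ_{\mathcal A}(g)=\sum_{i\in\mathcal A}\mathrm{KL}(q_i\|p_{g_i})$. Since $n\rho^2\le6kG$, it suffices to find $g\in\mathcal G_{N_0-7}$ for which each term is at most $C\rho^2$. Note that $|s_i-\mu(f_0(x_i))|\le u\rho$.

If $\rho<\rho_0$, apply Lemma 1 to $\chi$. This gives $g$ with $|g-f_0|\le CN_0^{-4\beta}\le Ck^{-\beta}\le Cu\rho$, where we used $k\le CN_0^4$. The bound follows from (4).

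If $\rho=\rho_0$, round each $f_0(x_i)$ upwards to the form $2^ju$. The resulting vector lies in $[u,2]^n$ and has $O(\log n)$ constant runs, so Lemma 4 realizes it. Each divergence is then at most a constant. ∎

### D. The exchange argument

**Proposition 1.** Assume (9), and draw $f$ from (10). There is a constant $c_2>0$ such that the event
$$E_N=\{\|\hat f_N-f\|_{\rm br}^2\le c_2a^2\}$$
has probability at least $1/2$ for at most $CK$ widths $N\in(N_0,2N_0]$.

*Proof.* Fix such a width, and write $\hat f=\hat f_N=\mathrm{clip}\circ h$ with $h\in\mathcal R_N$.

*Step 1: the fit on $\mathcal A$ is nearly optimal.* By Lemma 3, for every $g\in\mathcal G_{N-8}$, some member of $\mathcal G_N$ equals $g$ on $\mathcal A$ and $u+2\kappa$ on $\mathcal B$. Comparing $\hat f$ with these functions gives
$$Z_{\mathcal A}(\hat f)\ge\sup_{g\in\mathcal G_{N-8}}Z_{\mathcal A}(g)-1-\Lambda_{\mathcal B}(\hat f,f)-\Lambda_{\mathcal B}(f,u+2\kappa).$$
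By Lemma 2(b) and (4),

$$\mathbb EZ_{\mathcal A}(\hat f)\ge V(N-8)-H-2-Cna^2. \tag{13}$$

*Step 2: a second data set with the same law.* Split $\mathcal D$ into $K$ consecutive blocks of $m$ cells. Choose $J\in[K]$ and an offset $o\in\{0,\dots,K-1\}$ uniformly, independently of each other and of everything else. Let $I$ be the index set of block $J$.

Let $f'$ be the signal obtained from $f$ by replacing the $m$ signs of this block with $\omega_1',\dots,\omega_m'$. Keep $y_i'=y_i$ on $\mathcal A\setminus I$, and draw $y_i'$ from $p_{f_i'}$ with fresh noise on $I$. The signs $\omega'$ are independent of the data on $\mathcal A$. Hence $(y_i')_{i\in\mathcal A}$ has the same law as $(y_i)_{i\in\mathcal A}$. We write $Z'$ for $Z$ computed from $y'$.

*Step 3: transplanting the bright fit.* Define the affine map $\iota:I\to\mathcal B$ by
$$\iota\big((J-1)mr+t\big)=n-kr+Kt-o,\qquad t\in[mr].$$
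It sends the $j$-th cell of the block into the $j$-th bright cell. As $o$ varies, its images partition $\mathcal B$. Put $\alpha=u\rho/a$. The arguments of $\psi$ at $i$ and at $\iota(i)$ differ by at most $1/r$, so

$$\big|u+\alpha(f_{\iota(i)}-u-2\kappa)-f_i'\big|\le Cu\rho/r,\qquad i\in I. \tag{14}$$

Let $g'$ equal $\hat f$ on $\mathcal A\setminus I$. For $i\in I$, let
$$g_i'=\begin{cases}\mathrm{clip}\big(u+\alpha(h_{\iota(i)}-u-2\kappa)\big)&\text{on }E_N,\\ u&\text{otherwise.}\end{cases}$$
Lemma 3, with at most four runs, shows that these are the values on $\mathcal A$ of a member of $\mathcal G_{N+8}$. They do not depend on the fresh noise.

*Step 4: the gain on the block.* Condition on everything except the fresh noise. The expected value of $Z_I'(g')$ is then
$$\sum_{i\in I}\big\{\mathrm{KL}(p_{f_i'}\|q_i)-\mathrm{KL}(p_{f_i'}\|p_{g_i'})\big\}.$$
By (4) and (11), the first divergences sum to at least $\sum_{i\in I}e_i^2/6\ge c_1mG$. On $E_N$, we claim that

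$$\mathrm{KL}(p_{f_i'}\|p_{g_i'})\le C\rho^2\Big\{\frac{(\hat f_{\iota(i)}-f_{\iota(i)})^2}{a^2}+\frac1{r^2}\Big\}. \tag{15}$$

If $h_{\iota(i)}\in[\eta,M]$, then $h_{\iota(i)}=\hat f_{\iota(i)}$. In this case (15) follows from (14) and (4), since clipping can only reduce the distance to $f_i'$.

Otherwise $\hat f_{\iota(i)}\in\{\eta,M\}$, so $|\hat f_{\iota(i)}-f_{\iota(i)}|\ge\kappa$. The divergence is at most $C\log n$, because $\lambda\le\mu(f_i')\le4\lambda$ and $\lambda\le\mu(g_i')\le M+1$. Since $\rho^2/a^2\ge\log n$ by (8), the bound (15) holds in this case too.

On $E_N$, the average over $o$ of $\sum_{i\in I}(\hat f_{\iota(i)}-f_{\iota(i)})^2$ is at most $nc_2a^2/K\le6c_2mra^2$. The expected gain on $E_N$ is therefore at least
$$mG\{c_1-C(c_2+r^{-2})\}\ge c_1mG/2,$$
provided that $c_2$ is small and $C_1$ is large.

Outside $E_N$, put $\theta_i=s_i^2/\mu(u)^2\in[1,1+\rho^2]$. The expected gain at point $i$ is $\frac12\{\pm e_i(1-\theta_i)-D(\theta_i)\}\ge-2\rho^3$. The gain on the block is thus at least $-2\rho_0mG\ge-c_1mG/8$. Since $\mathbb P(E_N)\ge1/2$, we conclude that

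$$\mathbb EZ_I'(g')\ge c_1mG/8. \tag{16}$$

*Step 5: counting widths.* The block is uniformly random, so Lemma 6(a) gives
$$\mathbb EZ_I(\hat f)=\mathbb EZ_{\mathcal D}(\hat f)/K\le(81GH+1)/K.$$
By Steps 2 and 3,
$$V(N+8)\ge\mathbb EZ_{\mathcal A}(\hat f)-\mathbb EZ_I(\hat f)+\mathbb EZ_I'(g').$$
Inserting (13) and (16), we obtain
$$V(N+8)-V(N-8)\ge\frac{c_1mG}8-H-2-Cna^2-\frac{81GH+1}K .$$

By (8), (9) and $k\ge C_1H$,
$$H\le\frac{mG}{C_1^2},\qquad\frac{GH}K\le\frac{mG}{C_1},\qquad na^2\le\frac{6mG}{\log n}.$$
For large $C_1$ and $n$, it follows that $V(N+8)-V(N-8)\ge c_1mG/16$.

On the other hand, these differences are nonnegative for all widths, and Lemma 6 gives
$$\sum_{N_0<N\le2N_0}\{V(N+8)-V(N-8)\}\le16\{V(2N_0+8)-V(N_0-7)\}\le CkG.$$
The number of widths with $\mathbb P(E_N)\ge1/2$ is therefore at most $Ck/m=CK$. ∎

### E. Combining the results

*Proof of Theorem 2.* Lemma 5 gives the first term of (3) for every width. For the second term, note that $m^{-2\beta}\ge c(K/N^2)^{2\beta}(\log n)^{-4\beta}$.

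Suppose that (9) holds. By Proposition 1, for all but $CK$ widths, some choice of signs makes the error exceed $c_2m^{-2\beta}/\log^2n$ with probability at least $1/2$.

Suppose that (9) fails. Then $n\rho^2/(3k)\le G+\rho^2\le2C_1K$, and (8) gives $m^{-2\beta}\le Ck/n\le CN^2(\log n)^2/n$. Lemma 5 then yields an error of at least $c\,m^{-2\beta}/\log^6n$.

In either case, use the signal belonging to the larger of the two terms. ∎

*Proof of Corollary 1.* Apply Theorem 2 with $K=\lfloor\min\{N_0/\log n,\lambda^{-2/(2\beta+1)}\}\rfloor$. The number of exceptional widths is $O(N_0/\log n)$, and the bound is
$$\tilde\Omega\Big((N^2/n\wedge1)+\min\big\{N^{-2\beta},\ \lambda^{-4\beta/(2\beta+1)}N^{-4\beta}\big\}\Big).$$
Part (a) follows by substitution, and part (b) by minimizing over $N$.

For (c), suppose first that $\eta^2\ge n^{-\zeta}$. Then $f\equiv0$ has error at least $\eta^2$. Otherwise $\lambda^2\le n^{-\zeta}$, and (b) applies. It gives the claim because
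$$\frac{2\beta}{2\beta+1}-\frac{2\beta\zeta}{(2\beta+1)^2}=\zeta\qquad\text{and}\qquad\frac\beta{\beta+1}<\zeta.\qquad∎$$

## Appendix D. Proof of Theorem 3

Put $K_\eta=\eta^{-2/(2\beta+1)}$.

*Lower bound.* Follow the proof of Theorem 2 with $K=\lfloor K_\eta\rfloor\le N_0/\log n$. The constant signal and the random signal (10) are the same for all widths in the window, and only $O(N_0/\log n)$ widths are exceptional. Averaging over the widths and the signs gives a single signal with the required average risk.

*Upper bound.* Fix $f\in\mathcal F_{2\eta}$. The functions in this class are uniformly Lipschitz. Hence $\{x\in[0,1]:f(x)\ge\kappa\}$ is covered by $O(1)$ intervals on which $f\ge\kappa/2$. It suffices to bound the error on the run $S$ of design points in one such interval.

Let $U(N)=\mathbb E\sup_{g\in\mathcal G_N}\Lambda(g,f)$, and let $H$ be as in Appendix C. The function $U$ is nondecreasing. By (7) and Lemma 2(b),
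$$-Cn\eta^{-2}N_0^{-4\beta}\le U(N)\le H+1\qquad(N_0\le N\le7N_0).$$

Put $j=\lceil N_0/K_\eta\rceil\le N_0$. Let $\phi$ be the piecewise linear interpolant of $f$ on the interval, with $j\lfloor N_0/2\rfloor$ equal pieces. Since $\beta\le2$, we have $|\phi-f|\le C(jN_0)^{-\beta}$. Also $(\kappa/2)\vee\eta\le\phi\le1$. By (4),
$$\mathbb E\Lambda_S(\phi,f)\ge-Cn(jN_0)^{-2\beta}.$$

Overwrite $\hat f_N$ by $\phi$ on $S$, using Lemma 4. This gives
$$U(N+2j+3)\ge U(N)-1-\mathbb E\Lambda_S(\hat f_N,f)-Cn(jN_0)^{-2\beta}.$$
Combining this with Lemma 2(c),
$$c\,\mathbb E\sum_{i\in S}(\hat f_N(x_i)-f_i)^2\le U(N+2j+3)-U(N)+CH+Cn(jN_0)^{-2\beta}.$$

Summed over $N\in(N_0,2N_0]$, the increments of $U$ total at most $Cj(H+n\eta^{-2}N_0^{-4\beta})$. Dividing by $nN_0$ and using $j\asymp N_0/K_\eta$, the average error is at most
$$C\Big\{\frac Hn+\frac{\eta^{-2}N_0^{-4\beta}}{K_\eta}+K_\eta^{2\beta}N_0^{-4\beta}\Big\}.$$
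Finally, $\eta^{-2}/K_\eta=K_\eta^{2\beta}=\eta^{-4\beta/(2\beta+1)}$, which completes the proof. ∎
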